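# Approximating Tukey Depth with Low-Dimensional Subproblems: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Morin and Wagner approximate the Tukey depth of a point among $n$ points in $\mathbb R^d$ by projecting along $d-k$ random data points and solving a $k$-dimensional problem. For points in general position, $\sigma\le n/d-1$ and $2\le k=o(d)$, we show that the worst-case probability of an error of at most $\sigma$ is
$$\binom dk^{1-o(1)}\binom{\sigma+d-k}{d-k}\Big/\binom n{d-k}.$$
Their bound has $2^{d-k}/(d-k)!$ as its first factor. We prove the corresponding result for the $k$-flats that meet a pseudo-ball in an arrangement. A construction shows that the formula fails for $k=\alpha d$ with $0<\alpha<1/2$ fixed.

*Keywords:* Tukey depth, hyperplane arrangements, Kruskal–Katona theorem

## 1. Introduction

Let $S$ be a set of $n$ points in $\mathbb R^d$. The *Tukey depth* of a point $p$ is the least number of points of $S$ in a closed halfspace whose boundary contains $p$. We assume general position: no hyperplane contains $d+1$ points of $S\cup\{p\}$.

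Chen, Morin and Wagner [5] study the following heuristic. Draw a uniformly random set $Q$ of $d-k$ points of $S$, project onto a $k$-flat orthogonal to the affine hull of $Q\cup\{p\}$, and compute the depth of $p$ there. The points of $Q$ are not counted. The case $k=1$ is due to Rousseeuw and Struyf [9].

Say that the heuristic *succeeds* if its answer is at most $\operatorname{depth}(p,S)+\sigma$, where $\sigma\ge0$ is an integer. Define the *gain* $\Gamma$ of an instance by
$$\Pr\{\text{success}\}=\Gamma\cdot\binom{\sigma+d-k}{d-k}\Big/\binom n{d-k}.$$
For $\sigma=\epsilon n$, the expected number of trials until a success is at most $\epsilon^{k-d}/\Gamma$. The subproblems are cheap only for small $k$, so we ask for the worst-case gain when $k$ is small compared with $d$.

### 1.1. Related Work

The analysis in [5] builds on Clarkson's count of bases [6] and on Welzl's pseudo-balls [10]. It gives $\Gamma\ge1$ for $k=1$, and $\Gamma\ge2^{d-k}/(d-k)!$ for general $k$ and $\sigma\le n/2-1$. The latter comes from the same bound on the number of flats that meet a pseudo-ball.

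Aichholzer, García, Orden and Ramos [1] proved that $n$ points in general position in $\mathbb R^d$ have at least $(d+1)\binom{\sigma+d}d$ $(\le\sigma)$-facets when $\sigma<\lfloor n/(d+1)\rfloor$. They also showed that points on $d+1$ rays attain this bound. For $\sigma\le n/d-1$, their theorem settles $k=1$, where the worst-case gain is $d$. After a generic projection it gives $\Gamma\ge d-k+1$ for every $k$. We know of no earlier bound that is superlinear in $d$ for a fixed $k$.

Our main tool is a theorem of Kruskal–Katona type for sparse set families. It starts from the entropy approach of Chao and Yu [4]. Alon, Moshkovitz and Solomon [2] proved a different sparse Kruskal–Katona theorem, whose error factor would be exponential in $d$ here. Projections onto directions chosen independently of the data are analyzed by Briend, Lugosi and Oliveira [3].

### 1.2. New Results

**Theorem 1.** *For every $\eta>0$ there is a $K$ such that, whenever $2\le k\le d/K$ and $n\ge d(\sigma+1)$, every instance has $\Gamma\ge\binom dk^{1-\eta}$. For all $1\le k<d$ and $n\ge d(\sigma+1)$, some instance has $\Gamma\le\binom dk$.*

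For fixed $k$, the worst-case gain is therefore $d^{k-o(1)}$.

Next let $H$ be a set of $\ell$ hyperplanes in general position in $\mathbb R^d$, and let $p$ lie on none of them. As in [5], $D_H^k(p,\sigma)$ is the set of $k$-flats of the arrangement that contain a point separated from $p$ by at most $\sigma$ hyperplanes.

**Theorem 2.** *For every $\eta>0$ there is a $K$ such that, whenever $1\le k\le d/K$ and $\ell\ge(d+1)(\sigma+1)$,*
$$|D_H^k(p,\sigma)|\ge\binom dk^{1-\eta}\binom{\sigma+d-k}{d-k}.$$
*For all $1\le k<d$ and $\ell\ge d(\sigma+1)$, some $H$ and $p$ have $|D_H^k(p,\sigma)|\le\binom dk\binom{\sigma+d-k}{d-k}$.*

The restriction on $k$ in Theorem 1 cannot be dropped.

**Theorem 3.** *For $1\le k<d/2$ there is an integer $b\ge0$ such that, for all sufficiently large $\sigma$ and all $n\ge(d+2b)(\sigma+1)$, some instance has*
$$\Gamma\le2(d+1)e^{-k^2/d}\binom dk.$$

In outline, the lower bounds go as follows. A linear program has exactly $\binom{\sigma+d}d$ bases with at most $\sigma$ violators, and each lies on $\binom dk$ flats of dimension $k$. The difficulty is that one flat may contain many of these bases. We show that if this happens too often, then some small set of constraints contains more bases than the Upper Bound Theorem allows. Theorem 1 needs one further factor of about $d$, which we obtain by moving from a basis to a neighboring vertex.

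Section 2 counts flats, using an entropy lemma that is proved in Section 3. Section 4 returns to Tukey depth and gives the examples.

## 2. Arrangements of Hyperplanes

*Levels.* General position means that any $d$ hyperplanes of $H$ meet in a single point and no $d+1$ have a common point. Put $p$ at the origin and write $h=\{z:a_h\cdot z=1\}$. Any $d$ of the $a_h$ are linearly independent, and any $d+1$ are affinely independent.

A point $z$ *violates* $h$ if $a_h\cdot z>1$, and its *level* is the number of hyperplanes it violates. A $d$-set $F\subseteq H$ has a vertex $z_F$, and the level of $F$ is that of $z_F$. We call $H$ *$\sigma$-bounded* if, for every $w\ne0$, more than $\sigma$ hyperplanes have $a_h\cdot w>0$.

**Lemma 1.** *For every $\eta>0$ there is a $K$ such that the following holds for $1\le k\le d/K$ and $\ell\ge(d+1)(\sigma+1)$. The ratio $|D_H^k(p,\sigma)|\big/\binom{\sigma+d-k}{d-k}$ is*

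1. *at least $\binom dk^{1-\eta}$ in all cases;*
2. *at least $\binom{d+1}{k+1}^{1-\eta}$ if $H$ is $\sigma$-bounded.*

Part 1 is the lower bound of Theorem 2. The proof needs some preparation.

**Proposition 2.1.** *Let $P$ be a set of at least $(d+1)(\sigma+1)$ points in $\mathbb R^d$, any $d+1$ of them affinely independent. Then the interiors of the sets $\operatorname{conv}(P\setminus V)$ with $|V|\le\sigma$ have a nonempty open intersection.*

*Proof.* Any $d+1$ of the sets $P\setminus V$ share $d+1$ points, which span a simplex. Apply Helly's theorem. □

*Bases.* Apply Proposition 2.1 to the points $a_h$. Choose $c$ in the intersection and outside the linear span of any $d-1$ of the $a_h$. A *basis* is a $d$-set $B\subseteq H$ with $c\in\operatorname{cone}\{a_h:h\in B\}$. The coefficients of $c$ are then positive, so $z_B$ is the unique maximizer of $c\cdot z$ among the points that violate no member of $B$. Let $\mathcal B$ be the set of bases of level at most $\sigma$.

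The first part of the next proposition is Clarkson's count [6].

**Proposition 2.2.** *For $i\le\sigma$ there are exactly $\binom{i+d-1}{d-1}$ bases of level $i$. Hence $|\mathcal B|=\binom{\sigma+d}d$. For $0\le i<d$, any $d+i$ hyperplanes contain at most $2\binom{2d}{\lfloor i/2\rfloor}$ bases.*

*Proof.* Let $g_i$ be the number of bases of level $i$. After any $r\le\sigma$ hyperplanes are deleted, the program $\max c\cdot z$ is feasible and bounded. So exactly one basis avoids the deleted hyperplanes and violates none of the others. Therefore
$$\binom\ell r=\sum_{i\le r}g_i\binom{\ell-d-i}{r-i}\qquad(0\le r\le\sigma).$$
By Vandermonde's identity, this triangular system has the stated solution.

The bases in a set $W$ of size $d+i$ give distinct vertices of the polyhedron $\{y\in\mathbb R_{\ge0}^W:\sum_hy_ha_h=c\}$. Truncating it gives a polytope of dimension at most $i$ with at most $2d$ facets. By the Upper Bound Theorem [8], such a polytope has at most $2\binom{2d}{\lfloor i/2\rfloor}$ vertices. □

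*Neighbors.* We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information, with natural logarithms.

Suppose that $H$ is $\sigma$-bounded. Let $L=\lceil(\sigma+1)/(2d)\rceil$, and let $\mathcal B'$ consist of the bases of level at most $\sigma+1-L$. Each level up to $\sigma$ holds at most a fraction $d/(\sigma+d)$ of $\mathcal B$, so $|\mathcal B'|\ge|\mathcal B|/2$.

Choose $B\in\mathcal B'$ and $v\in B$ uniformly. Walk from $z_B$ along the line $\bigcap(B\setminus\{v\})$, in the direction that does not violate $v$, until the level first exceeds $\sigma$. This happens because $H$ is $\sigma$-bounded. Suppose that $N$ hyperplanes become violated during the walk and $N'$ cease to be violated. If $B$ has level $i$, then $i+N-N'=\sigma+1$ and $N'\le i$. Hence
$$L\le N\le\sigma+1,\qquad N'<N.$$
Choose $u$ uniformly among the $N$ hyperplanes, and put $F=(B\setminus\{v\})\cup\{u\}$. Then $F$ has level at most $\sigma$.

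**Proposition 2.3.** *The random pair $(F,v)$ satisfies*
$$\operatorname{Ent}(F)\ge\log|\mathcal B|+\log\frac d{2+2\log2d},\qquad \operatorname{Ent}(F,v)\ge\log|\mathcal B|+\log\frac{\sigma+d}6.$$

*Proof.* Let $(B,v,u)$ and $(B',v',u')$ be distinct triples that produce the same $F$, with $c\cdot z_{B'}\le c\cdot z_B$. Since $B\ne B'$, the point $z_B$ violates a member of $B'$. It violates no member of $F$, so it violates $v'$. In particular $v'\ne v$. The point $z_F$ does not violate $v'$, so $v'$ is one of the $N'$ hyperplanes that cease to be violated in the walk of $(B,v)$.

Order the triples that produce $F$ by increasing $c\cdot z_B$. The $r$-th triple has $N\ge\max(r,L)$. So $F$ has probability at most
$$\frac2{d|\mathcal B|}\sum_{r=1}^{\sigma+1}\frac1{\max(r,L)}\le\frac{2+2\log2d}{d|\mathcal B|}.$$

We also saw that $(F,v)$ determines the triple. Hence $\operatorname{Ent}(F,v)\ge\log(|\mathcal B|dL/2)$, and $dL\ge(\sigma+d)/3$. □

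*Profiles.* Let $F$ be any random $d$-subset of a finite set. Let $X=(X_1,\dots,X_d)$ list its elements in a uniformly random order, and put $T_t=\{X_{t+1},\dots,X_d\}$. The *profile* of $F$ is
$$\phi(t)=\operatorname{Ent}(X_1\mid T_t)=\operatorname{Ent}(X_t\mid X_{t+1},\dots,X_d).$$
It is nondecreasing, and $\sum_{t=1}^d\phi(t)=\operatorname{Ent}(F)+\log d!$. In this section and the next,
$$\lambda=\log(d/k),\qquad m=\lceil d/2\rceil.$$
Since $d/k$ is large, we have $\lambda\ge2$ and $\log d\le k\lambda$.

**Lemma 2.** *For every $\eta>0$ there is a $K$ such that the following holds for $1\le k\le d/K$. Let $Z$ be a random set of at most one element, independent of the order $X$ given $F$. Suppose that*

**(A)** *for $0\le i<d$, any set of $d+i$ elements contains $F\cup Z$ for at most $2d^2\binom{2d}{\lfloor i/2\rfloor}$ possible values of $(F,Z)$;*

**(B)** $\sum_{t\le k}(\phi(m)-\phi(t))+I(Z;F\mid T_m)\le40k\lambda$.

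*Then*
$$\frac1{d-k}\sum_{t>k}\phi(t)\ge\phi(k)+(1-\eta)\lambda.$$

*Proof (of Lemma 1).* Put
$$j=d-k,\qquad \mu=\frac1d\log\frac{(\sigma+d)!}{\sigma!},$$
and let $G$ be the logarithm of the ratio in the lemma. We have
$$\log\binom dk\le k(\lambda+1),\qquad \log\binom{d+1}{k+1}\le\log d+k(\lambda+1).\tag{1}$$
Both are at most $3k\lambda$, so we may assume that $G\le3k\lambda$.

Consider any random $d$-set $F$ of level at most $\sigma$ with $\operatorname{Ent}(F)=\log|\mathcal B|+\gamma$, where $\gamma\ge-1$. The set $T_k$ always defines a flat in $D_H^k(p,\sigma)$, and $(\sigma+j)!/\sigma!\le e^{j\mu}$. Therefore
$$\sum_{t>k}\phi(t)\le j\mu+G,\qquad\sum_{t=1}^d\phi(t)=d\mu+\gamma.\tag{2}$$
These relations imply
$$\gamma\le6k\lambda,\qquad\sum_{t\le k}\phi(t)\ge k(\mu-4\lambda),\qquad\phi(m+1)\le\mu+11\lambda.\tag{3}$$
The first bound holds because monotonicity gives $\sum_t\phi(t)\le d(\mu+G/j)$. The second follows by subtraction. For the third, the numbers $\phi(t)-\mu+4\lambda$ with $t>k$ are nonnegative and have mean at most $5\lambda$, and at least a third of them have $t\ge m+1$. By (3), the sum in (B) is at most $15k\lambda$.

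For part 1, take $F$ uniform in $\mathcal B$ and $Z=\emptyset$. Then $\gamma=0$, condition (B) holds, and (A) follows from Proposition 2.2.

For part 2, take $F$ from Proposition 2.3 and $Z=\{v\}$. Then $\gamma\ge(1-o(1))\log d$. Inside a set of size $d+i$, the pair $(F,Z)$ is specified by a basis $B$, one of $d$ choices of $v$, and one of $i$ choices of $u$. So (A) holds.

To check (B) in this case, let $\phi'$ be the profile of a uniform member of $\mathcal B'$. It also satisfies (3). Specifying which element of $T_m$ is $u$, if any, costs entropy at most $\log d$. The rest of $T_m$ is a uniformly random subset of $B\setminus\{v\}$ of size $d-m$ or $d-m-1$. Thus
$$\operatorname{Ent}(v\mid T_m)\le\log d+\phi'(m+1)\le\log d+\mu+11\lambda.$$
Proposition 2.3 and $\mu\le\log(\sigma+d)$ give $\operatorname{Ent}(v\mid F)\ge\mu-\log6-\gamma$. So $I(Z;F\mid T_m)\le19k\lambda$, and (B) holds.

In both cases, let $A$ be the mean of $\phi(t)$ over $t>k$. Lemma 2 and (2) give
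$$d\mu+\gamma\le jA+k\phi(k)\le dA-(1-\eta)k\lambda.$$
Hence
$$G\ge j(A-\mu)\ge(1-k/d)\bigl(\gamma+(1-\eta)k\lambda\bigr).$$
Compare this with (1). For large $K$, both parts follow with $2\eta$ in place of $\eta$. □

## 3. Shadows of Sparse Families

Lemma 2 says roughly that $\phi(t)$ grows like $\log t$. In other words, freeing twice as many elements of $F$ doubles the number of candidates for each of them. If this fails, many candidates are shared between different sets of freed elements. We turn this sharing into a violation of (A).

**Proposition 3.1.** *For every $\eta\in(0,1/4)$ there are integers $R\ge2$, $M\ge R^{1/\eta}$ and $K$ with the following property. Suppose that $d/k\ge K$ and that (A) and (B) hold. Then every integer $t$ with $k\le t\le de^{-\eta\lambda}$ satisfies*
$$\phi(Rt)\ge\phi(t)+\log R\quad\text{or}\quad\phi(MRt)\ge\phi(Rt)+(1-\eta)\log M.$$

*Proof.* We choose $R$ large in terms of $\eta$, then $M$, and then $K$. Constants in $O(\cdot)$ are absolute. Suppose that both inequalities fail, and put $s=Rt$. For large $K$ we have $Ms\le d/4$ and $\log(d/s)\ge\eta\lambda/2$. Write
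$$Y=(X_{s+1},\dots,X_d),\qquad T=T_s,\qquad T'=T_{Ms},\qquad U=T_m.$$

For a possible value $E$ of some $T_i$, let $p_E$ be the law of $X_1$ given $T_i=E$. Thus $\phi(i)=\mathbb E\log(1/p_{T_i}(X_1))$. Given $Y$, each of $X_1,\dots,X_s$ has law $p_T$. Let $q_F$ be the average of $p_{F\setminus J}$ over all $s$-subsets $J$ of $F$.

*Step 1: many elements are loose.* Call an element $x$ *loose* if
$$p_{T'}(x)\ge M^{\eta/2-1}p_T(x)\quad\text{and}\quad p_U(x)\ge e^{-500\lambda/\eta}p_T(x).$$
The set of loose elements depends only on $Y$.

Let $\Delta=\log(p_T(X_1)/p_{T'}(X_1))$. Then $\mathbb E\Delta<(1-\eta)\log M$. Also $\mathbb Ee^{-\Delta}\le1$, so the negative part of $\Delta$ has mean at most $1$. By Markov's inequality, $X_1$ fails the first condition with probability at most $1-\eta/3$ when $M$ is large.

Condition (B) gives $\phi(m)-\phi(s)\le40\lambda$. By the same argument, $X_1$ fails the second condition with probability at most $41\eta/500<\eta/12$. So $X_1$ is loose with probability at least $\eta/4$.

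*Step 2: loose elements can be predicted from $F$ alone.* Call $x$ *hidden* if $q_F(x)<M^{-2}p_T(x)$. We claim that
$$\mathbb E\sum_{x\text{ loose and hidden}}p_T(x)\le2M^{-\eta/2}.\tag{4}$$

Given $F$, draw $s$-subsets $J_1,\dots,J_M$ of $F$ independently and uniformly. Extend their union uniformly at random to a set $J\subseteq F$ of size $Ms$. Each triple $(F,F\setminus J_l,F\setminus J)$ has the law of $(F,T,T')$. Put $p_l=p_{F\setminus J_l}$ and
$$A_l=\{x:\ p_{F\setminus J}(x)\ge M^{\eta/2-1}p_l(x),\ \ q_F(x)<M^{-2}p_l(x)\}.$$
The left side of (4) is at most $M^{-1}\,\mathbb E\sum_l\sum_{x\in A_l}p_l(x)$.

First consider the terms in which $p_l(x)>p_{l'}(x)$ for all $l'\ne l$. Each $x$ occurs in at most one such term, so their total is at most $M^{1-\eta/2}$.

For the other terms, fix $F$, $J_l$ and an $x$ with $q_F(x)<M^{-2}p_l(x)$. By Markov's inequality, the probability that $p_{l'}(x)\ge p_l(x)$ for some $l'\ne l$ is at most $1/M$. So these terms have expected total at most $1$. This proves (4).

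*Step 3: resampling.* Let $\Lambda$ be the set of indices $i\in(t,s]$ for which $X_i$ is loose. Put
$$N=\mathbb E|\Lambda|\ge\eta s/8,\qquad\Phi=\mathbb E\sum_{i\in\Lambda}\log\frac1{p_T(X_i)}.$$
Let $\mathcal G$ consist of $Y$, $\Lambda$, and the entries $X_i$ with $i\in(t,s]\setminus\Lambda$. Let $(X',Z')$ be a conditionally independent copy of $(X,Z)$ given $\mathcal G$, and let $F'$ be the set underlying $X'$. Then $X'$ agrees with $X$ outside $[t]\cup\Lambda$, and $X'_i$ is loose for $i\in\Lambda$.

Fix $i\in(t,s]$. The variable $\mathcal G$ is determined by the entries $X_l$ with $l>t$ and $l\ne i$, together with one bit saying whether $X_i$ is loose. So $\operatorname{Ent}(X_i\mid\mathcal G)\ge\phi(t)-\log2$. Since $\phi(s)<\phi(t)+\log R$,
$$I(X'_i;F\mid Y)\le I(X'_i;\mathcal G\mid Y)=I(X_i;\mathcal G\mid Y)\le\log2R.$$

For probability measures $\nu,\nu'$ and an event $E$, the product $\nu(E)\log(1/\nu'(E))$ is at most their relative entropy plus $\log2$. Apply this to the law $\nu$ of $(Y,F,X'_i)$ and to the law $\nu'$ in which $X'_i$ is drawn from $p_T$ independently of $F$ given $Y$. By (4),
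$$\Pr\{i\in\Lambda\text{ and }X'_i\text{ is hidden}\}\le\beta:=\frac{\log4R}{\log(M^{\eta/2}/2)}.\tag{5}$$

We also have
$$\operatorname{Ent}(X_{t+1},\dots,X_s\mid Y)\ge(s-t)(\phi(s)-\log R),$$
$$\operatorname{Ent}(\mathcal G\mid Y)\le s\log2+(s-t)\phi(s)-\Phi.$$
The second bound describes $\Lambda$ and then codes each remaining entry with $p_T$. Subtracting gives
$$\operatorname{Ent}(X_\Lambda\mid\mathcal G)\ge\Phi-s\log2R.\tag{6}$$

*Step 4: counting in two ways.* Consider
$$\Psi=\operatorname{Ent}\bigl(X_\Lambda,\ X'_{[t]\cup\Lambda},\ Z'\ \big|\ F,U,\Lambda\bigr).$$

Given $F$ and $U$, the tuple $(X_{t+1},\dots,X_s)$ has entropy at least $(s-t)\log(d/4)$. The set $\Lambda$ accounts for at most $s\log2$ of this, and each entry outside $\Lambda$ for at most $\log d$. Therefore $\operatorname{Ent}(X_\Lambda\mid F,U,\Lambda)\ge N\log d-O(s)$. Given all of $X$, the primed variables still have entropy
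$$\operatorname{Ent}(X,Z\mid\mathcal G)=\operatorname{Ent}(X_\Lambda\mid\mathcal G)+\sum_{i\le t}\phi(i)+\operatorname{Ent}(Z\mid F).$$
With (6), this yields
$$\Psi\ge N\log d+\Phi+\sum_{i\le t}\phi(i)+\operatorname{Ent}(Z\mid F)-O(s\log M).\tag{7}$$

For an upper bound, we describe the same variables in four stages.

1. Describe $X'_1,\dots,X'_t$ and $Z'$. This costs at most $t\phi(m)+\operatorname{Ent}(Z\mid U)$.

2. Code each $X'_i$ with $i\in\Lambda$ using the distribution $(q_F+p_U)/2$. Such an element receives probability at least $p_T(X'_i)/(2M^2)$ if it is not hidden. It always receives at least $e^{-500\lambda/\eta}p_T(X'_i)/2$, because it is loose. By (5), the cost is at most
$$\Phi+O(s\log M)+500\beta s\lambda/\eta.$$

3. The set $F\cup F'\cup Z'$ is now known. Its size is $d+i$ with $i\le t+|\Lambda|+1\le s+1$. Use (A) to identify $F'$ inside it. We have
$$\binom{2d}{\lfloor i/2\rfloor}\le(1+s/d)^{2d}(d/s)^{i/2}\le e^{2s}(d/s)^{i/2},$$
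and $\log d\le t\lambda$. So the cost is at most $\frac N2\log(d/s)+O(s+t\lambda)$.

4. Deleting the entries $X'_{[t]\cup\Lambda}$ from $F'$ reveals the entries of $X$ outside $[t]\cup\Lambda$, as a set. At most $s$ elements of $F$ remain. So describing $X_\Lambda$ costs at most $N\log s$.

Add these costs and compare with (7). The term $\Phi$ cancels, leaving
$$\frac N2\log\frac ds\le\sum_{i\le t}(\phi(m)-\phi(i))+I(Z;F\mid U)+O(t\lambda+s\log M)+\frac{500\beta s\lambda}\eta.$$
By (B) and monotonicity, the first two terms on the right total at most $40t\lambda$. The left side is at least $\eta^2s\lambda/32$. Dividing by $s\lambda$ gives
$$\frac{\eta^2}{32}\le O\!\left(\frac1R\right)+\frac{500\beta}\eta+O\!\left(\frac{\log M}\lambda\right).$$
The three terms on the right are made arbitrarily small by choosing $R$, $M$ and $K$, in that order. This is a contradiction. □

*Proof (of Lemma 2).* We may assume $\eta<1/4$. Start at $t=k$ and apply Proposition 3.1 repeatedly. Each application multiplies $t$ by $R$ or by $MR$. Since $M\ge R^{1/\eta}$, it raises $\phi$ by at least $1-2\eta$ times the logarithm of that multiplier.

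Stop at the first value $t^*>de^{-\eta\lambda}$. Then $\phi(t^*)\ge\phi(k)+(1-3\eta)\lambda$. For large $K$ we also have $t^*\le MRde^{-\eta\lambda}\le\eta d$. So the mean of $\phi(t)$ over $t>k$ is at least $\phi(k)+(1-4\eta)\lambda$. Replacing $\eta$ by $\eta/4$ completes the proof. □

## 4. Approximations for Tukey Depth

### 4.1. Analysis of the Heuristic

We prove the lower bound of Theorem 1. Put $p$ at the origin. Choose an optimal halfspace $\{x:w^*\cdot x\ge0\}$ with no point of $S$ on its boundary. Replace each of the $\operatorname{depth}(p,S)$ points $x$ in it by $-x$. Then rescale all points by positive factors so that they lie on the hyperplane $w^*\cdot x=-1$. This gives a set $P$ of $n$ points in $\mathbb R^{d-1}$, any $d$ of which are affinely independent.

Suppose that an affine function on $\mathbb R^{d-1}$ vanishes on the points corresponding to $Q$, is nonzero on the rest of $P$, and is positive on at most $\sigma$ points. It extends to a linear function on $\mathbb R^d$ that vanishes on $Q$ and is nonnegative on at most $\operatorname{depth}(p,S)+\sigma$ points of $S\setminus Q$. So the heuristic succeeds with $Q$.

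Since $n\ge d(\sigma+1)$, Proposition 2.1 applies to $P$. Move the origin $o$ of $\mathbb R^{d-1}$ to a generic point of the intersection it provides. The hyperplanes $\{z:a\cdot z=1\}$, for $a\in P$, then form a $\sigma$-bounded arrangement $H$ in general position.

A flat in $D_H^{k-1}(o,\sigma)$ is the intersection of $d-k$ hyperplanes. It contains a point $z$ of level at most $\sigma$, which we can move slightly so that it lies on no other hyperplane. The function $a\mapsto a\cdot z-1$ shows that the corresponding set $Q$ succeeds. Part 2 of Lemma 1, with $d-1$ and $k-1$ in place of $d$ and $k$, now gives $\Gamma\ge\binom dk^{1-\eta}$. □

### 4.2. Hard Instances

Put $j=d-k$. The following construction generalizes the example in [1], which is the case $b=0$.

**Proposition 4.1.** *Let $1\le k<d$, $b\ge0$ and $n\ge(d+2b)(\sigma+1)$. There is an instance in which the number of successful sets is at most*
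$$\binom{d+2b}j\cdot\Bigl|\Bigl\{(i_1,\dots,i_j)\in\mathbb Z_{\ge0}^j:\ \sum_li_l+b\max_li_l\le\sigma\Bigr\}\Bigr|.$$

*Proof.* Let $r=d+2b$. By Gale's lemma [7], there are unit vectors $u_0,\dots,u_{r-1}$ in $\mathbb R^{d-1}$ such that every open halfspace bounded by a hyperplane through the origin contains at least $b+1$ of them. By compactness, there is a $C>1$ such that every $w\ne0$ has $w\cdot u_a>|w|/C$ for at least $b+1$ indices $a$.

On ray $a$, place the points $C^{-(ri+a)}u_a$ for $i=0,1,2,\dots$. Use $n$ points in all and at least $\sigma+1$ on each ray. Perturb them into general position, embed $\mathbb R^{d-1}$ as the hyperplane $x_d=1$, and let $p=0$. The depth of $p$ is $0$.

Suppose that $Q$ succeeds for arbitrarily small perturbations. In the limit, some nonzero affine function $w\cdot x-\tau$ vanishes on the unperturbed set $Q$ and is positive on at most $\sigma$ points. We have $w\ne0$. If $\tau\le0$, the function would be positive on a whole ray, so we may take $\tau=1$.

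The points of $Q$ then lie on distinct rays. If their indices are $i_1,\dots,i_j$, those rays contain $\sum_li_l$ positive points. Let $f$ be the largest exponent $ri+a$ among the points of $Q$, so that $|w|\ge C^f$. At least $b+1$ rays have $w\cdot u_a>C^{f-1}$, and at most one of them meets $Q$. Each of the others contains at least $\max_li_l$ positive points. Hence $\sum_li_l+b\max_li_l\le\sigma$.

There are finitely many sets $Q$, so any sufficiently small perturbation gives the required instance. □

Taking $b=0$ gives $\Gamma\le\binom dk$, which completes the proof of Theorem 1.

*Proof (of Theorem 3).* Sort the coordinates and pass to their successive differences. This shows that the region $\sum_li_l+b\max_li_l\le\sigma$ in $\mathbb R_{\ge0}^j$ has volume $\sigma^j/\prod_{l=1}^j(b+l)$. So, as $\sigma\to\infty$, Proposition 4.1 gives
$$\Gamma\le(1+o(1))\binom{d+2b}j\Big/\binom{b+j}j.\tag{8}$$

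For $0<y<1$,
$$\sum_{b\ge0}\binom{d+2b}jy^{2b}\le\frac{y^{-k}}{(1-y)^{j+1}},\qquad\sum_{b\ge0}\binom{b+j}jy^{2b}=\frac1{(1-y^2)^{j+1}}.$$
Hence, for some $b$, the quotient of binomial coefficients in (8) is at most $y^{-k}(1+y)^{j+1}$. With $y=k/j$, this equals
$$\frac{d^d}{k^kj^j}\,(1+y)\Bigl(1-\frac kd\Bigr)^k<2(d+1)e^{-k^2/d}\binom dk.$$
The inequality is strict, so it absorbs the factor $1+o(1)$. □

*Proof (of the upper bound in Theorem 2).* Let $p=0$. For each $a\in[d]$, take the hyperplanes
$$h_{a,i}:\quad z_a=i(1-z_1-\dots-z_d),\qquad i=1,2,\dots.$$
Use $\ell$ hyperplanes in all and at least $\sigma+1$ for each $a$. Perturb them into general position.

Suppose that a set $Q$ of $j$ hyperplanes has a common point of level at most $\sigma$ for arbitrarily small perturbations. In homogeneous coordinates, these points have a limit point $(z,\tau)\ne0$ with $\tau\ge0$. Put $z_0=\tau-\sum_az_a$. Then $z_a=iz_0$ for all $h_{a,i}\in Q$, and $z_a>iz_0$ for at most $\sigma$ hyperplanes.

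If $z_0\le0$, then some $z_a$ is positive and a whole family is violated. So $z_0>0$. The members of $Q$ therefore belong to distinct families, and their indices satisfy $\sum(i-1)\le\sigma$. There are at most $\binom dj\binom{\sigma+j}j$ such sets. □

## 5. Concluding Remarks

We have shown the following.

1. For $2\le k=o(d)$ and $\sigma\le n/d-1$, the factor $2^{d-k}/(d-k)!$ in the analysis of [5] can be replaced by $\binom dk^{1-o(1)}$, and by nothing larger than $\binom dk$.
2. The same holds for the number of $k$-flats that meet a pseudo-ball, for $1\le k=o(d)$ and $\ell\ge(d+1)(\sigma+1)$.
3. The worst-case gain is strictly below $\binom dk$ when $2\sqrt{d\log d}\le k<d/2$ and $\sigma$ and $n/\sigma$ are large. For $k=\alpha d$ with $0<\alpha<1/2$ fixed, it is smaller by a factor exponential in $d$.

The constant $K$ from our proof is very large, so the lower bounds say nothing about the dimensions $4$ and $5$ used in the experiments of [5]. They also do not cover $\sigma$ between $n/d$ and $n/2$. For fixed $k\ge2$ and large $d$, we do not know whether the worst-case gain is exactly $\binom dk$.
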